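# Minimum-Norm Solutions of Nonvanishing Lipschitz Quasimonotone Variational Inequalities with the Optimal Last-Iterate Residual Rate o(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a solvable variational inequality in a real Hilbert space. Its operator is Lipschitz continuous and quasimonotone on the whole space, and is bounded away from zero on bounded subsets of the feasible set. We give a self-adaptive extragradient method that converges strongly to the minimum-norm solution and whose residuals $r_n$ satisfy $r_n=o(1/n)$ and $\sum_n nr_n^2<\infty$. The same holds for Lipschitz monotone operators, which may have zeros. In infinite dimensions, no deterministic method improves on these asymptotic estimates.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. We study the variational inequality

$$\text{find } x^*\in C \text{ with } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in C,\tag{1}$$

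together with its dual,

$$\text{find } x^*\in C \text{ with } \langle Fy,y-x^*\rangle\ge0\quad\forall y\in C.\tag{2}$$

Their solution sets are written $S$ and $S_D$. The set $S_D$ is closed and convex, and it lies in $S$ when $F$ is continuous. We measure the accuracy of $x\in C$ by the residual

$$r(x)=\operatorname{dist}\big(0,Fx+N_C(x)\big),$$

where $N_C$ is the normal cone. It controls the other usual measures, since

$$\|x-P_C(x-Fx)\|\le r(x),\qquad \langle Fx,x-y\rangle\le r(x)\|x-y\|\quad\forall y\in C.\tag{3}$$

Many methods for (1) descend from Korpelevich's extragradient method [12]. Projection methods for quasimonotone operators were analyzed by Ye and He [19] and by Liu and Yang [13]; see [15, 17] for recent work. Our starting point is [1, Theorem 3.1]. It assumes that $S_D\ne\emptyset$ and that $F$ is Lipschitz continuous, quasimonotone, sequentially weakly continuous and without zeros on $C$. It concludes that an inertial extragradient method converges strongly to the element of $S_D$ of least norm, and it gives no rate. The dimension-free estimate that we know from the literature for this class is $O(n^{-1/2})$, for the best of the first $n$ extragradient iterates (Dang and Lan [9]).

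More is known for monotone operators. Halpern's anchoring [10] gives the last-iterate rate $O(1/n)$, as shown by Yoon and Ryu [20] and, with constraints, by Cai, Oikonomou and Zheng [7]. Boţ and Nguyen [4] connect this acceleration with Tikhonov regularization and strong convergence. The methods of [3, 16, 21] reach $o(1/n)$, with iterates converging weakly to an unspecified solution. These analyses rest on monotonicity or comonotonicity inequalities, which are not among the hypotheses of [1].

**Question.** Under the hypotheses of [1], how fast can the residual decay along a sequence that converges strongly to the minimum-norm solution?

We determine the asymptotic answer.

- Theorem 3.1 gives strong convergence to the minimum-norm solution, with $r(x_n)=o(1/n)$ and $\sum nr(x_n)^2<\infty$. Its hypotheses are weaker than those of [1]. The algorithm is different, but it has the same cost per iteration and does not use the Lipschitz constant. We do not know an earlier result with all three conclusions, even for monotone operators.
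- Corollary 3.1 obtains strong convergence and $o(1/n)$ when weak continuity is deleted from the hypotheses of [1] with no substitute. It uses a costlier auxiliary step.
- Theorem 3.2 shows that, in infinite dimensions, every positive nonincreasing sequence $\zeta_n$ with $\sum n\zeta_n^2<\infty$ bounds the residuals of any given deterministic method from below on some admissible problem.

The main point is that, near a solution where $F\neq 0$, monotonicity fails by at most an amount proportional to the residual. This loss is harmless once the residual is a small multiple of $1/n$. We show that the iterates reach that level by comparing them with an auxiliary proximal sequence started at the solution.

Section 2 collects the tools. Section 3 contains the algorithm, its analysis and the lower bound.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. For $x\in C$, let $N_C(x)=\{\xi:\langle\xi,y-x\rangle\le0\ \forall y\in C\}$. The metric projection $P_C$ is nonexpansive, and $x=P_Cw$ if and only if $x\in C$ and $w-x\in N_C(x)$. In particular, if $Q$ is nonempty, closed and convex and $q=P_Q0$, then

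$$\|z-q\|^2\le\|z\|^2-\|q\|^2\quad\forall z\in Q.\tag{4}$$

**Definition 2.1.** The operator $F$ is *monotone* if $\langle Fy-Fx,y-x\rangle\ge0$ for all $x,y\in H$. It is *quasimonotone* if, for all $x,y\in H$,
$$\langle Fx,y-x\rangle>0\implies\langle Fy,y-x\rangle\ge0.$$

**Lemma 2.1** ([18]). *Let $t_n\ge0$ satisfy $t_{n+1}\le(1-\alpha_n)t_n+\alpha_nb_n$ for large $n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $t_n\to0$.*

**Lemma 2.2** ([11]). *If $Q\subset H$ is the convex hull of a nonempty finite set and $T:Q\to H$ is continuous, then some $p\in Q$ satisfies $\langle Tp,y-p\rangle\ge0$ for all $y\in Q$.*

## 3. The Main Results

**Algorithm 3.1.**

**Initialization.** Choose $\tau_1>0$, $\mu\in(0,1)$, $x_1\in C$ and $a_1\in H$. Put
$$\beta_n=\frac2{n+1},\qquad \varepsilon_n=\frac1{(n+1)\ln(n+1)}.$$

**Step 1.** Compute
$$w_n=x_n+\beta_n(a_n-x_n),\qquad y_n=P_C(w_n-\tau_nFx_n),\qquad x_{n+1}=P_C(w_n-\tau_nFy_n).$$

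**Step 2.** Put $\tau_{n+1}=\tau_n$ if
$$\tau_n\|Fx_n-Fy_n\|\le\mu\|x_n-y_n\|\quad\text{and}\quad\tau_n\|Fx_{n+1}-Fy_n\|\le\mu\|x_{n+1}-y_n\|.\tag{5}$$
Otherwise put $\tau_{n+1}=\tau_n/2$.

**Step 3.** Move the anchor by
$$z_n=a_n+\beta_n(x_n-a_n),\qquad a_{n+1}=(1-\varepsilon_n)z_n,$$
and repeat with $n+1$ in place of $n$.

An iteration needs two projections and two new values of $F$, both at points of $C$. With a fixed anchor, Step 1 is the projected extra anchored gradient step of [7, 20]. Moving anchors appear in [2, 21]. The factor $1-\varepsilon_n$ plays the role of $\theta_n$ in [1], but it acts on the anchor only.

### 3.1. Strong convergence and the residual rate

**Condition 3.1.** $S_D\ne\emptyset$.

**Condition 3.2.** $F$ is $L$-Lipschitz continuous on $H$ for some, possibly unknown, $L>0$.

**Condition 3.3.** One of the following holds:

(a) $F$ is quasimonotone, and $\|F\|$ is bounded away from zero on each bounded subset of $C$;

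(b) $F$ is monotone.

**Remark 3.1.** The hypotheses of [1] imply Condition 3.3(a). Indeed, if $\{u_k\}\subset C$ were bounded with $Fu_k\to0$, weak continuity would make each weak cluster point a zero of $F$ in $C$.

We take quasimonotonicity on $H$, as do the introduction and the proof in [1]. Condition 3.4 of [1] mentions only $C$, which is not enough for the theorem there. To see this, take $C=\mathbb R\times\{0\}$ and $F(s,t)=\big(s^2(s-1)/(1+s^2),\,1\big)$. Then $F$ is quasimonotone on $C$ and $S_D=\{(1,0)\}$. However, the method of [1], started at $(0,1)$ with zero inertia, converges to the origin.

Our first lemma is a quantitative, derivative-free form of a classical fact: the derivative of a quasimonotone map is positive semidefinite on $(Fx)^\perp$ when $Fx\ne0$ (see [8]).

**Lemma 3.1.** *Let $F$ be quasimonotone and $L$-Lipschitz continuous. If $Fx\ne0$, then*
$$\langle Fy-Fx,y-x\rangle\ge-\frac{2L}{\|Fx\|}\,\|y-x\|\,|\langle Fx,y-x\rangle|\quad\forall y\in H.\tag{6}$$
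*In particular, $S=S_D$ if $F$ has no zero on $C$.*

*Proof.* Put $e=Fx/\|Fx\|$ and write $y-x=d+te$ with $d\perp e$. For $h>0$ we have $\langle Fx,d+he\rangle>0$, so $\langle F(x+d+he),d+he\rangle\ge0$. Letting $h\to0$ gives $\langle F(x+d),d\rangle\ge0$. Therefore
$$\begin{aligned}\langle Fy-Fx,y-x\rangle&=t\langle Fy-Fx,e\rangle+\langle Fy-F(x+d),d\rangle+\langle F(x+d),d\rangle\\&\ge-L|t|\|y-x\|-L|t|\|d\|.\end{aligned}$$
Since $\|d\|\le\|y-x\|$ and $t=\langle Fx,y-x\rangle/\|Fx\|$, this proves (6).

For the last assertion, let $x\in S$ and $y\in C$. Use quasimonotonicity if $\langle Fx,y-x\rangle>0$, and (6) if $\langle Fx,y-x\rangle=0$. ∎

**Lemma 3.2.** *Assume Conditions 3.2 and 3.3. If $u_k\in C$, $u_k\rightharpoonup u$ and $r(u_k)\to0$, then $u\in S_D$.*

*Proof.* Fix $y\in C$ and put $t_k=\langle Fu_k,y-u_k\rangle$. By (3), $\min\{t_k,0\}\to0$. In case (b), $\langle Fy,y-u_k\rangle\ge t_k$. In case (a), quasimonotonicity (if $t_k>0$) and (6) (if $t_k\le0$) give
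$$\langle Fy,y-u_k\rangle\ge\Big(1+\frac{2L\|y-u_k\|}{\|Fu_k\|}\Big)\min\{t_k,0\},$$
and the factor in parentheses is bounded. In both cases $\langle Fy,y-u\rangle\ge0$. ∎

The tests (5) hold whenever $\tau_n\le\mu/L$. Hence, whatever the anchors are, there is $n_0$ such that $\tau_n=\tau>0$ and (5) holds for all $n\ge n_0$. From now on $n>n_0$, and we write
$$G=\tau F,\qquad A=G+N_C,\qquad\kappa=\frac{1-\mu}2,\qquad s_n=\beta_n(x_n-a_n),$$
$$U_n=x_n-y_n,\qquad V_n=x_n-x_{n+1},\qquad D_n=\|U_n\|^2+\|V_n-U_n\|^2.$$
Thus $\operatorname{dist}(0,Ax)=\tau r(x)$. Step 1 says that
$$\eta_n:=U_n-s_n-Gx_n\in N_C(y_n),\qquad \xi_{n+1}:=V_n-s_n-Gy_n\in N_C(x_{n+1}).\tag{7}$$

**Lemma 3.3.** *Under Condition 3.2, every $q\in C$ satisfies*
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\langle Gy_n+s_n,y_n-q\rangle-2\kappa D_n,\tag{8}$$
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\langle s_n,x_n-q\rangle+\frac{\|s_n\|^2}\kappa-\kappa D_n-2\langle Gy_n,y_n-q\rangle.\tag{9}$$

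*Proof.* Note that $x_{n+1}-y_n=U_n-V_n$. The two inclusions in (7) and the first test in (5) give
$$\begin{aligned}\langle V_n,x_{n+1}-q\rangle&\ge\langle Gy_n+s_n,x_{n+1}-q\rangle\\&\ge\langle Gy_n+s_n,y_n-q\rangle+\langle U_n,U_n-V_n\rangle-\tfrac\mu2D_n.\end{aligned}$$
Insert this into $\|x_n-q\|^2=\|x_{n+1}-q\|^2+\|V_n\|^2+2\langle V_n,x_{n+1}-q\rangle$. Since $\|V_n\|^2+2\langle U_n,U_n-V_n\rangle=D_n$, we get (8). Then (9) follows from $2\langle s_n,U_n\rangle\le\kappa D_n+\|s_n\|^2/\kappa$. ∎

Call $x^*\in S_D$ *regular* if there is $K>0$ such that, with $\rho=1/(4K)$ and $\Omega=\{x\in C:\|x-x^*\|\le\rho\}$,
$$\langle Fy-Fx,y-x\rangle\ge-K\|y-x\|\,|\langle Fx,y-x\rangle|\quad\forall x,y\in\Omega.\tag{10}$$
If $F$ is monotone, every point of $S_D$ is regular. If $F$ is quasimonotone and $L$-Lipschitz continuous and $Fx^*\ne0$, then (6) gives (10) with $K=4L/\|Fx^*\|$. Inequality (10) also holds for $G$, with the same $K$.

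**Lemma 3.4.** *Assume Condition 3.2. Let $x^*$ be regular and $x,y\in\Omega$.*

(i) *If $\langle g,y-x\rangle\le\langle Gx,y-x\rangle$, in particular if $g\in Ax$, then*
$$\langle Gy,y-x\rangle\ge\langle g,y-x\rangle-K\|g\|\|y-x\|^2.$$

(ii) *If $g\in Ax$ and $g'\in Ay$, then*
$$\langle Gy-Gx,y-x\rangle\ge-2K\max\{\|g\|,\|g'\|\}\|y-x\|^2.$$

(iii) *If $\|w-x^*\|<\rho$, there is $p\in C$ with $w-p\in Ap$ and $\|p-x^*\|\le\|w-x^*\|$.*

*Proof.* Put $\ell=\|y-x\|$, $f_0=\langle Gx,y-x\rangle$ and $f_1=\langle Gy,y-x\rangle$. Then $K\ell\le1/2$ and $f_1\ge f_0-K\ell|f_0|$.

(i) The function $t\mapsto t-K\ell|t|$ is increasing, so we may replace $f_0$ by $\langle g,y-x\rangle$ in the last inequality.

(ii) We have $f_0\ge-\|g\|\ell$. If $f_0>0$, then $f_0/2\le f_1\le\|g'\|\ell$. Thus $|f_0|\le2\max\{\|g\|,\|g'\|\}\ell$, and (10) applies.

(iii) Let $Y\subset\Omega$ be finite and $Q=\operatorname{conv}(Y\cup\{x^*\})$. Lemma 2.2 gives $p\in Q$ with $\langle Gp+p-w,y-p\rangle\ge0$ for all $y\in Q$. Taking $y=x^*\in S_D$, we get $\langle w-p,p-x^*\rangle\ge0$. Hence
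$$\|p-x^*\|^2+\|w-p\|^2\le\|w-x^*\|^2.$$
In particular $K\|w-p\|\le1$. Part (i) with $g=w-p$ now yields $\langle Gy+y-w,y-p\rangle\ge0$ for $y\in Y$.

It follows that the weakly compact sets
$$\{p\in C:\ \|p-x^*\|\le\|w-x^*\|,\ \langle Gy+y-w,y-p\rangle\ge0\},\qquad y\in\Omega,$$
have the finite intersection property. Let $p$ be a common point. For $u\in C$ and small $t>0$, the point $y=p+t(u-p)$ lies in $\Omega$. Dividing its inequality by $t$ and letting $t\to0$ gives $\langle Gp+p-w,u-p\rangle\ge0$. This means $w-p\in Ap$. ∎

The next lemma is the core of the paper. It does not use Step 3.

**Lemma 3.5.** *Assume Condition 3.2 and let $x^*\in S_D$ be regular. Let $\{a_n\}$ be any sequence with $a_n\to x^*$ and $n\|a_{n+1}-a_n\|\to0$. Then the sequence generated by Steps 1 and 2 satisfies $x_n\to x^*$ and $nr(x_n)\to0$. If, in addition,*
$$\sum_n\Big(\frac{\|x_n-a_n\|^2}n+n\|a_{n+1}-a_n\|^2\Big)<\infty,\tag{11}$$
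*then $\sum_nnr(x_n)^2<\infty$.*

*Proof.* **Claim 1.** *$x_n\to x^*$, $y_n\to x^*$ and $n\|s_n\|\to0$.*

Take $q=x^*$ in (9), and use
$$2\langle s_n,x_n-x^*\rangle=\beta_n\big(\|x_n-a_n\|^2+\|x_n-x^*\|^2-\|a_n-x^*\|^2\big).$$
Once $\beta_n\le\kappa$, we obtain
$$\|x_{n+1}-x^*\|^2\le(1-\beta_n)\|x_n-x^*\|^2+\beta_n\|a_n-x^*\|^2-\kappa D_n.$$
Lemma 2.1 gives $x_n\to x^*$. Then $D_n\to0$, and the claim follows.

We now construct the comparison sequence. Put
$$\delta_N=\sup_{n\ge N}\big(\|a_n-x^*\|+(n+1)\|a_{n+1}-a_n\|\big),$$
so that $\delta_N\to0$. Fix $N>n_0$ so large that $\delta=\delta_N$ satisfies $32K\delta\le1$, and that $x_n,y_n\in\Omega$ and $4\beta_n\le\kappa$ for $n\ge N$.

Start from $p_N=x^*$ and $g_N=0\in Ax^*$. Suppose that $\|p_n-x^*\|\le\delta$, and put $\hat s_n=\beta_n(p_n-a_n)$. The point $p_n-\hat s_n=(1-\beta_n)p_n+\beta_na_n$ is within $\delta<\rho$ of $x^*$. Lemma 3.4(iii) therefore provides $p_{n+1}\in C$ with
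$$g_{n+1}:=p_n-\hat s_n-p_{n+1}\in Ap_{n+1},\qquad\|p_{n+1}-x^*\|\le\delta.$$
Write $v_n=p_n-p_{n+1}=g_{n+1}+\hat s_n$.

**Claim 2.** *For $n\ge N$ we have $K\|g_n\|\le1/(2n)$ and $\|v_n\|\le24\delta/n$.*

Put $\hat R_n=g_n+\hat s_n$. We have $\|\hat s_n\|\le4\delta/n$ and
$$\hat R_{n+1}=(1-\beta_n)v_n+(\beta_{n+1}-\beta_n)(p_{n+1}-a_{n+1})-\beta_n(a_{n+1}-a_n).$$
The last two terms have total norm at most $6\delta/(n+1)^2$.

We prove $n\|\hat R_n\|\le12\delta$ by induction. It holds for $n=N$. If it holds for $n$, then $\|g_n\|\le16\delta/n$, so $K\|g_n\|\le1/(2n)$. By Lemma 3.4(i),
$$\langle g_{n+1},-v_n\rangle\ge\langle Gp_{n+1},-v_n\rangle\ge\langle g_n,-v_n\rangle-\frac{\|v_n\|^2}{2n}.$$
Since $g_{n+1}-g_n=v_n-\hat R_n$, this reads $(1-\frac1{2n})\|v_n\|^2\le\langle\hat R_n,v_n\rangle$. Hence $\|v_n\|\le12\delta/(n-\frac12)\le24\delta/n$, and
$$(n+1)\|\hat R_{n+1}\|\le12\delta\,\frac{n-1}{n-\frac12}+\frac{6\delta}{n+1}\le12\delta.$$
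This completes the induction and proves the claim.

**Claim 3.** *$\liminf n^2D_n=0$.*

Put $\Delta_n=x_n-p_n$ and $W_n=v_n-U_n$. Then $y_n-p_{n+1}=\Delta_n+W_n$ and $g_{n+1}+s_n=v_n+\beta_n\Delta_n$. Apply (8) with $q=p_{n+1}$, and Lemma 3.4(i) with $x=p_{n+1}$, $y=y_n$, $g=g_{n+1}$. As $2K\|g_{n+1}\|\le\beta_n$,
$$\begin{aligned}\|\Delta_{n+1}\|^2&\le\|\Delta_n+v_n\|^2-2\langle v_n+\beta_n\Delta_n,\Delta_n+W_n\rangle+\beta_n\|\Delta_n+W_n\|^2-2\kappa D_n\\&=(1-\beta_n)\|\Delta_n\|^2-\|v_n\|^2+2\langle v_n,U_n\rangle+\beta_n\|W_n\|^2-2\kappa D_n.\end{aligned}$$
Here $2\langle v_n,U_n\rangle\le\frac2\kappa\|v_n\|^2+\frac\kappa2D_n$ and $\beta_n\|W_n\|^2\le\|v_n\|^2+\frac\kappa2D_n$. Multiplying by $n+1$ gives
$$(n+1)\|\Delta_{n+1}\|^2\le n\|\Delta_n\|^2+(n+1)\Big(\frac{2(24\delta)^2}{\kappa n^2}-\kappa D_n\Big).$$
Since $\sum1/n=\infty$ and the left side is nonnegative, $\liminf n^2D_n\le2(24\delta_N/\kappa)^2$. The sequence $\{D_n\}$ does not depend on $N$, so we may let $N\to\infty$.

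We return to the residual of $x_n$. Put
$$h_n=Gx_n+\xi_n\in Ax_n,\qquad R_n=h_n+s_n,\qquad\varphi_n=n\|R_n\|,$$
$$b_n=4\|x_{n+1}-a_{n+1}\|+4n\|a_{n+1}-a_n\|.$$
Note that $b_n\to0$.

**Claim 4.** *We have $\liminf\varphi_n=0$. Moreover, for all sufficiently large $n$ with $\varphi_n\le1/(100K)$,*
$$\varphi_{n+1}\le\Big(1-\frac1{2n}\Big)\varphi_n+\frac{b_n}{2n}.\tag{12}$$

We drop the index $n$ from $R,U,V,s,\beta$. Put $T=h_{n+1}+s=V+Gx_{n+1}-Gy_n$. The second test in (5) gives $\|T-V\|\le\mu\|V-U\|$. Also
$$R_{n+1}=T-\beta V+d_n,\qquad d_n=(\beta_{n+1}-\beta_n)(x_{n+1}-a_{n+1})-\beta_n(a_{n+1}-a_n),$$
and $(n+1)\|d_n\|\le b_n/(2n)$. In particular,
$$\|R_{n+1}\|\le\|V\|+\|V-U\|+\|d_n\|\le3\sqrt{D_n}+\|d_n\|.$$
So Claim 3 gives $\liminf\varphi_n=0$.

For (12) we adapt the three-point argument used for monotone operators in [6]. By (7),
$$\langle\xi_n,U\rangle+\langle\eta_n,V-U\rangle-\langle\xi_{n+1},V\rangle\ge0.$$
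With $f=Gx_n+s$, we have $\xi_n=R-f$, $\eta_n=U-f$ and $\xi_{n+1}=T-f-(Gx_{n+1}-Gx_n)$. The terms containing $f$ cancel, leaving
$$\langle T,V\rangle\le\langle R,U\rangle+\langle U,V-U\rangle+\langle Gx_{n+1}-Gx_n,V\rangle.$$
Expressing the first three inner products through squared norms, we obtain
$$\|T\|^2+(1-\mu^2)\|V-U\|^2\le\|R\|^2+2\langle Gx_{n+1}-Gx_n,V\rangle.\tag{13}$$

Since $x_n=P_C(x_n+\xi_n)$ and $y_n=P_C(x_n-f)$, we have $\|U\|\le\|R\|$. Likewise $\|V-U\|\le\|Gx_n-Gy_n\|\le\|U\|$. Hence $\|V\|\le2\|R\|$ and $\|T\|\le3\|R\|$, so $\|h_n\|$ and $\|h_{n+1}\|$ are at most $3\|R\|+\|s\|$. By Lemma 3.4(ii), the right side of (13) is at most
$$\big(1+16K(3\|R\|+\|s\|)\big)\|R\|^2.$$
The Cauchy–Schwarz inequality now gives
$$\begin{aligned}\|T-\beta V\|&\le(1-\beta)\|T\|+\beta\|V-U\|\\&\le\Big((1-\beta)^2+\frac{\beta^2}{1-\mu^2}\Big)^{1/2}\big(1+24K\|R\|+8K\|s\|\big)\|R\|.\end{aligned}$$
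Consequently
$$\varphi_{n+1}\le\Big(1-\frac1n+O(n^{-2})\Big)\Big(1+\frac{24K\varphi_n+8Kn\|s_n\|}n\Big)\varphi_n+\frac{b_n}{2n},$$
where the $O$-term depends only on $\mu$. Since $24K\varphi_n\le0.24$ and $n\|s_n\|\to0$, this proves (12).

**Claim 5.** *The stated rates hold.*

By Claim 4 we can choose a large $n_1$ with $\varphi_{n_1}\le1/(100K)$ and $b_n\le1/(100K)$ for all $n\ge n_1$. By induction, $\varphi_n\le1/(100K)$ and (12) hold for every $n\ge n_1$. Lemma 2.1 gives $\varphi_n\to0$. Therefore
$$\tau nr(x_n)\le n\|h_n\|\le\varphi_n+2\|x_n-a_n\|\to0.\tag{14}$$
By convexity, (12) also gives $\varphi_{n+1}^2\le(1-\frac1{2n})\varphi_n^2+\frac{b_n^2}{2n}$. Under (11) we have $\sum b_n^2/n<\infty$, so $\sum\varphi_n^2/n<\infty$. The inequalities in (14) then give $\sum nr(x_n)^2<\infty$. ∎

**Theorem 3.1.** *Assume Conditions 3.1–3.3. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the element $x^*$ of least norm in $S_D=S$, and*
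$$\lim_{n\to\infty}n\,r(x_n)=0,\qquad\sum_{n=1}^\infty n\,r(x_n)^2<\infty.$$

*Proof.* Lemma 3.2, applied to constant sequences, shows that $S=S_D$. The point $x^*=P_{S_D}0$ is regular by Condition 3.3. For $q\in C$ put
$$E_n(q)=\|x_n-q\|^2+\|a_n-q\|^2.$$

**Claim 1.** *For all large $n$ and all $q\in C$,*
$$\begin{aligned}E_{n+1}(q)\le{}&\Big(1-\frac{\varepsilon_n}4\Big)E_n(q)-\frac{\beta_n}2\|x_n-a_n\|^2-\kappa D_n\\&-2\langle Gy_n,y_n-q\rangle+\varepsilon_n\big(\|q\|^2-(1-\varepsilon_n)\|z_n\|^2\big).\end{aligned}\tag{15}$$

Add $\|z_n-q\|^2=\|a_n-q\|^2+2\langle s_n,a_n-q\rangle+\|s_n\|^2$ to (9). Once $(1+1/\kappa)\beta_n\le1$, this gives
$$\|x_{n+1}-q\|^2+\|z_n-q\|^2\le E_n(q)-\beta_n\|x_n-a_n\|^2-\kappa D_n-2\langle Gy_n,y_n-q\rangle.$$
Next,
$$\|a_{n+1}-q\|^2=(1-\varepsilon_n)\|z_n-q\|^2+\varepsilon_n\|q\|^2-\varepsilon_n(1-\varepsilon_n)\|z_n\|^2.$$
Finally, $z_n$ lies between $a_n$ and $x_n$, so $\|z_n-q\|^2\ge\frac14E_n(q)-\|x_n-a_n\|^2$. These three relations and $\varepsilon_n\le\beta_n/2$ give (15).

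**Claim 2.** *$x_n\to x^*$, $a_n\to x^*$ and $nr(x_n)\to0$.*

With $q=x^*$, (15) gives $E_{n+1}(x^*)\le(1-\varepsilon_n/4)E_n(x^*)+\varepsilon_nB_n$, where
$$B_n=\|x^*\|^2-(1-\varepsilon_n)\|z_n\|^2-\frac{\beta_n}{2\varepsilon_n}\|x_n-a_n\|^2-\frac{\kappa D_n}{\varepsilon_n}.$$
Since $B_n\le\|x^*\|^2$, the sequence $\{E_n(x^*)\}$ is bounded. Let $M$ bound $\|x_n\|$ and $\|z_n\|$.

Suppose that $B_n\ge c>0$ along a subsequence. Since $\beta_n/\varepsilon_n\to\infty$ and $\varepsilon_n\to0$, along this subsequence $x_n-a_n\to0$ and $D_n\to0$. Hence $z_n-y_n\to0$ and, by (7),
$$\tau r(y_n)\le\|Gy_n+\eta_n\|\le2\|U_n\|+\|s_n\|\to0.$$
By Lemma 3.2, a further subsequence of $\{z_n\}$ converges weakly to some $z\in S_D$. Weak lower semicontinuity of the norm gives $\|z\|^2\le\|x^*\|^2-c$, a contradiction.

Thus $\limsup B_n\le0$. Since $\sum\varepsilon_n=\infty$, Lemma 2.1 yields $E_n(x^*)\to0$. Moreover,
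$$n\|a_{n+1}-a_n\|\le2\|x_n-a_n\|+\frac M{\ln(n+1)}\to0.\tag{16}$$
Lemma 3.5 now gives $nr(x_n)\to0$.

**Claim 3.** *$\sum\beta_n\|x_n-a_n\|^2<\infty$.*

Put $N_k=2^{2^k}$ and $I_k=\{n:N_k\le n<N_{k+1}\}$. Then $\sum_{n\in I_k}\varepsilon_n\to\ln2$, so this sum lies in $[\frac12,1]$ for large $k$. Define
$$Q_k=\{q\in\Omega:\langle Gy,y-q\rangle\ge-1/N_k\ \ \forall y\in\Omega\},\qquad q_k=P_{Q_k}0.$$
The sets $Q_k$ are closed, convex and decreasing, and they contain $x^*$. By (4), $\|q_k\|$ is nondecreasing and bounded, and $\sum\|q_{k+1}-q_k\|^2<\infty$.

For large $n$ we have $x_n,y_n\in\Omega$. Lemma 3.4(i) then gives $\langle Gy,y-x_n\rangle\ge-3\rho\tau r(x_n)$ for all $y\in\Omega$. By Claim 2, $x_n\in Q_k$ whenever $k$ is large and $n\in I_k$. For such $n$ we have $\|x_n\|\ge\|q_k\|$, and so
$$(1-\varepsilon_n)\|z_n\|^2\ge\|q_k\|^2-2M\|x_n-a_n\|-\varepsilon_nM^2.$$
Insert this into (15) with $q=q_{k+2}$, and use
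$$2M\varepsilon_n\|x_n-a_n\|\le\frac{\beta_n}4\|x_n-a_n\|^2+\frac{4M^2\varepsilon_n^2}{\beta_n}.$$
For $n\in I_k$ we obtain
$$E_{n+1}(q_{k+2})\le\Big(1-\frac{\varepsilon_n}4\Big)E_n(q_{k+2})-\frac{\beta_n}4\|x_n-a_n\|^2+\sigma_n,\tag{17}$$
where
$$\sigma_n=\varepsilon_n\big(\|q_{k+2}\|^2-\|q_k\|^2\big)+\frac{5M^2\varepsilon_n^2}{\beta_n}+\frac2{N_{k+2}}.$$

The nonnegative numbers $\omega_k=\sum_{n\in I_k}\sigma_n$ are summable. Indeed, the first terms are bounded by a telescoping series, $\sum\varepsilon_n^2/\beta_n<\infty$, and $N_{k+1}/N_{k+2}=1/N_{k+1}$.

Put $m_k=E_{N_k}(q_{k+2})^{1/2}$. Iterating (17) over $I_k$ gives $E_{N_{k+1}}(q_{k+2})\le e^{-1/8}m_k^2+\omega_k$. By the triangle inequality in $H\times H$,
$$m_{k+1}\le e^{-1/16}m_k+\sqrt{\omega_k}+\sqrt2\,\|q_{k+3}-q_{k+2}\|.$$
The last two terms are square summable and $e^{-1/16}<1$, so $\sum m_k^2<\infty$. Summing (17) over $I_k$ gives
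$$\sum_{n\in I_k}\beta_n\|x_n-a_n\|^2\le4(m_k^2+\omega_k),$$
which proves the claim.

Claim 3 and the inequality in (16) imply (11). Lemma 3.5 completes the proof. ∎

Lemma 3.5 can also be combined with other strongly convergent methods. If $u_n\to x^*$, then the means $a_n=\frac1n\sum_{k\le n}u_k$ satisfy its hypotheses, because $(n+1)(a_{n+1}-a_n)=u_{n+1}-a_n\to0$. For instance, $u_n$ may be the iterates of [1]. Accumulating cutting planes, an idea from [5, 19], removes the uniform lower bound in Condition 3.3(a). The price is a projection onto a set with a growing number of constraints.

**Corollary 3.1.** *Assume Conditions 3.1 and 3.2, and let $F$ be quasimonotone with no zero on $C$. Starting from $C_1=C$ and $\lambda_1>0$, define*
$$u_n=P_{C_n}0,\qquad\tilde u_n=P_C(u_n-\lambda_nFu_n),\qquad C_{n+1}=\{z\in C_n:\langle F\tilde u_n,z-\tilde u_n\rangle\le0\}.$$
*Put $\lambda_{n+1}=\lambda_n$ if $\lambda_n\|Fu_n-F\tilde u_n\|\le\mu\|u_n-\tilde u_n\|$, and $\lambda_{n+1}=\lambda_n/2$ otherwise. Then Steps 1 and 2, with anchors $a_n=\frac1n\sum_{k\le n}u_k$, give $x_n\to x^*=P_{S_D}0$ and $r(x_n)=o(1/n)$.*

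*Proof.* The sets $C_n$ decrease and contain $S_D$. By (4), $u_n$ converges strongly to some $u$ with $\|u\|\le\|x^*\|$. For large $n$ the step $\lambda_n=\lambda$ is constant and its test holds. The projection inequality and $u_{n+1}\in C_{n+1}$ then give
$$(1-\mu)\|u_n-\tilde u_n\|^2\le\lambda\langle F\tilde u_n,u_n-\tilde u_n\rangle\le\lambda\langle F\tilde u_n,u_n-u_{n+1}\rangle\to0.$$
Thus $u=P_C(u-\lambda Fu)$, so $u\in S=S_D$ by Lemma 3.1. Hence $u=x^*$. This point is regular, and Lemma 3.5 applies. ∎

### 3.2. Optimality

By a *deterministic method* we mean any rule that produces points $u_1,u_2,\ldots\in H$, where $u_n$ is determined by $C$ and $Fu_1,\dots,Fu_{n-1}$. Reported approximate solutions are counted among these points. Algorithm 3.1 is such a method, with $u_{2n-1}=x_n$ and $u_{2n}=y_n$. The proof below applies Nemirovsky's resisting-oracle technique [14] to a single infinite weighted chain.

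**Theorem 3.2.** *Let $H$ be infinite-dimensional, let $\nu$ be a unit vector, and let $C=\nu^\perp$. Let $\{\zeta_n\}$ be positive and nonincreasing, with $\sum n\zeta_n^2<\infty$. For every deterministic method there is an affine, monotone, $2$-Lipschitz operator $F$, with $\|Fx\|\ge1$ on $H$ and $S_D\ne\emptyset$, such that*
$$\|u_n-P_C(u_n-Fu_n)\|\ge\zeta_n\quad\forall n\ge1.$$

Such an operator is weakly continuous, so it satisfies the hypotheses of [1] as well as ours.

*Proof.* Put $\zeta_0=\zeta_1$, and define $t_k>0$ for $k\ge0$ by $t_k^2=2\sum_{i\ge\lfloor k/2\rfloor}\zeta_i^2$. The sequence $\{t_k\}$ is nonincreasing, and
$$\sum_kt_k^2=4\sum_i(i+1)\zeta_i^2<\infty,\qquad t_n^2\ge(n+1)\zeta_n^2.$$
Given an orthonormal sequence $e_0,e_1,\ldots$ in $C$, define a linear operator $J$ by
$$Je_{2k}=e_{2k+1},\qquad Je_{2k+1}=\frac{t_{k+1}}{t_k}e_{2k+2},$$
and $J=0$ on the orthogonal complement of the $e_j$. Then $\|J\|\le1$. Put
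$$Fx=(J-J^*)x+t_0e_0+\nu.$$
This operator is monotone and $2$-Lipschitz, and $\langle Fx,\nu\rangle=1$. Writing $x^j=\langle x,e_j\rangle$, we have
$$\langle Fx,e_0\rangle=t_0-x^1,\qquad\langle Fx,e_{2k}\rangle=\frac{t_k}{t_{k-1}}x^{2k-1}-x^{2k+1}\quad(k\ge1).$$
The odd coordinates of $Fx$ are linear combinations of the even coordinates of $x$. Hence $\bar x=\sum t_ke_{2k+1}$ satisfies $F\bar x=\nu$, and $\bar x\in S=S_D$.

By telescoping,
$$\sum_{k=0}^n\frac{\langle Fx,e_{2k}\rangle}{t_k}=1-\frac{x^{2n+1}}{t_n}.$$
If $x^{2n+1}=0$, the Cauchy–Schwarz inequality therefore gives
$$\|x-P_C(x-Fx)\|\ge\|P_CFx\|\ge\frac{t_n}{\sqrt{n+1}}\ge\zeta_n.\tag{18}$$

It remains to choose the $e_j$. Fix a unit vector $e_0\in C$. When the method has produced $u_n$, choose a unit vector $e_n\in C$ orthogonal to $e_0,\dots,e_{n-1}$ and to $u_1,\dots,u_n$. All $e_j$ with $j\ge n$ will then be orthogonal to $u_n$. Thus $Fu_n$ is determined by $e_0,\dots,e_n$ and can be returned to the method. The resulting operator is consistent with every answer, and (18) applies to each $u_n$. ∎

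**Remark 3.2.** 1. The summability condition in Theorem 3.2 is exact. If $\{\zeta_n\}$ is positive and nonincreasing and $\sum n\zeta_n^2=\infty$, then $\sum n\zeta_{2n-1}^2=\infty$. By Theorem 3.1, Algorithm 3.1 then has $r(u_n)<\zeta_n$ for infinitely many $n$, on every problem satisfying Conditions 3.1–3.3.

2. In infinite dimensions, no deterministic method achieves $O(\gamma_n/n)$ on all these problems for a fixed positive sequence $\gamma_n\to0$. To see this, choose $n_1<n_2<\cdots$ with $\sum k^2\gamma_{n_k}^2<\infty$, and put
$$\zeta_n^2=\sum_{k:\,n_k\ge n}\Big(\frac{k\gamma_{n_k}}{n_k}\Big)^2.$$
Then $\sum n\zeta_n^2<\infty$ and $\zeta_{n_k}\ge k\gamma_{n_k}/n_k$, so Theorem 3.2 applies.

## 4. Conclusions

Under hypotheses weaker than those of [1], and at the same cost per iteration, the minimum-norm solution can be approximated in norm with last-iterate residuals satisfying $r(x_n)=o(1/n)$ and $\sum nr(x_n)^2<\infty$. In infinite dimensions these estimates are optimal among deterministic methods, already for affine monotone operators. They are asymptotic statements about the residual on each fixed problem. We do not claim a rate for $\|x_n-x^*\|$, nor an accelerated rate for nonmonotone operators that vanish at the solution.
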